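# The Limits of Lazy Updating in Quantum Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Hu, Xue, Li and Wang (2023) obtained logarithmic regret in quantum reinforcement learning (RL) by updating lazily. Their algorithm for $d$-dimensional linear mixture MDPs with horizon $H$ deploys $O(dH\log T)$ policies in $T$ episodes. We study how many deployments are needed for expected regret $R$, where $R$ lies between a fixed polynomial in the problem size and $\log T$ and a small power of $T$.

With deterministic policies, their count is optimal up to a factor $O(\log R)$. With randomized policies and black-box coherent access to whole episodes, the optimal count for $d\ge\log T$ is $\Theta((\log T+H\log d)/\log R)$. In particular, $O(H+\log T)$ deployments suffice for $\mathrm{poly}(d,H,\log T)$ regret.

If quantum calls are confined to the state-action pairs visited by a classical trajectory, this sum becomes a product. For tabular MDPs with $A$ actions and $\log T\le S\le A^{O(1)}$ states, the optimal count is then $\Theta\big(\frac{\log T}{\log R}(1+\frac{H\log A}{\log R})\big)$.

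The lower bounds allow unlimited quantum memory and adaptive update times. The matching algorithms follow fixed schedules, but are not computationally efficient.

## 1 Introduction

Classical learners suffer regret $\Omega(\sqrt T)$ over $T$ episodes of a Markov decision process (MDP). Zhong et al. (2023) showed that quantum access to the environment reduces this to a polynomial in $\log T$.

Because quantum estimation consumes its data, their algorithms update rarely. Quantum UCRL, for tabular MDPs, re-estimates its model $O(SAH\log T)$ times. Quantum UCRL-VTR, for linear mixture MDPs, runs $O(dH\log T)$ phases with one deterministic policy each.

Rare updates are also a goal in their own right, since deploying a policy can be costly. In classical tabular RL, $O(H+\log\log T)$ deployments suffice for near-optimal regret (Zhang et al., 2022). This leads to our question:

> *How many policies must a quantum learner deploy to keep its regret advantage?*

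The answer depends on a difference between the two algorithms. Quantum UCRL uses **local access**: it reaches a state-action pair classically and calls the transition oracle there. Quantum UCRL-VTR uses **coherent access**: it runs an entire episode in superposition.

**Contributions.** Let $R$ be a regret budget with $(nH\log T)^{C_0}\le R\le T^{1/C_0}$. Here $C_0$ is an absolute constant, and $n$ is $SA$ or $d$. Put
$$L=\frac{\log T}{\log R},\qquad D(x)=\frac{H\log x}{\log R}.$$
We prove the following bounds on the number of deployments. The conditions in the first column are needed only for the lower bounds.

| MDPs | Access | Policies | Lower bound | Upper bound |
|---|---|---|---|---|
| Tabular, $S\ge\log T$ | local | randomized | $\Omega(L(1+D(A)))$ | $O(L(1+D(SA)))$ |
| Tabular, $S\ge\log T$ | coherent | randomized | $\Omega(L+D(A))$ | $O(L+D(SA))$ |
| Linear mixture, $d\ge\log T$ | coherent | randomized | $\Omega(L+D(d))$ | $O(L+D(d))$ |
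| Linear mixture | either | deterministic | $\Omega(dHL)$ | |

These bounds have three consequences.

- Among algorithms with deterministic policies and $\mathrm{poly}(d,H,\log T)$ regret, the phase count of Quantum UCRL-VTR is optimal up to a factor $O(\log(dH\log T))$.
- Randomized policies reduce the count to $O(H+\log T)$. The regret stays polylogarithmic in $T$, though with a larger polynomial than in Zhong et al.
- The two kinds of access are superpolynomially separated. For $S=A=H^2$ and $T=H^H$, a budget of $O(H)$ deployments allows regret $H^{O(1)}$ with coherent access and forces regret $H^{\Omega(\sqrt H)}$ with local access.

**Challenges and Technical Overview.**

- *Why a product is necessary.* A learner aiming for $\sqrt T$ regret may ignore regions of probability below $1/\sqrt T$. A learner aiming for logarithmic regret may not. We hide one combination lock at each of $\Theta(L)$ probability scales. With local access, each lock must be opened before the next is even seen.
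- *Why coherent access avoids the product.* A run of $t$ coherent episodes can detect events much rarer than $1/t$. We use this to explore all but roughly $t^{-5/4}$ of the probability mass, so exploration runs ahead of what the regret requires. Each such deployment also covers about $\log t/\log d$ steps. The costs of successive explorations then form a geometric series.
- *Relative accuracy in large state spaces.* This plan needs multiplicative estimates of transition probabilities, and a linear mixture MDP has too many to estimate one by one. We probe each block of steps twice. The first probe identifies the small probabilities, and the second reweights the features to measure them.

## 2 Preliminaries

**Episodic Markov Decision Processes.** An MDP has finite state and action sets of sizes $S$ and $A\ge2$, a horizon $H\ge3$, and a fixed initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known, and the kernels $P_h(s'\mid s,a)$ are unknown.

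A policy may be randomized and may depend on the history of the current episode. Its expected total reward is $V^\pi$, and $V^*=\max_\pi V^\pi$. If $\pi^t$ is used in episode $t$, then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^*-V^{\pi^t}\big).$$
Logarithms are to base 2.

**Linear Function Approximation.** A linear mixture MDP of dimension $d\ge2$ has $P_h=P_{\theta_h^*}$, where
$$P_\theta(s'\mid s,a)=\psi(s,a,s')^\top\theta$$
for a known map $\psi$ into $\mathbb R^d$ (Ayoub et al., 2020). Tabular MDPs are the case $d=S^2A$.

Our upper bound needs no norm assumptions, and all norms in our hard instances are $O(\sqrt d)$. We do not impose the unit bounds of Zhong et al. Taken literally, they force $\theta_h^*=\sum_{s'}\psi(s,a,s')$, by the equality case of Cauchy–Schwarz.

We use the following fact repeatedly.

**Lemma 2.1 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** Every nonempty compact subset $X$ of a real vector space of dimension at most $\nu$ contains $x_1,\dots,x_\nu$ such that each $x\in X$ equals $\sum_ic_ix_i$ with all $|c_i|\le1$.

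## 3 Quantum Reinforcement Learning

### 3.1 Quantum Computing

A *probability oracle* for a distribution $p$ is a unitary $U$ with
$$U|0\rangle=\sum_\omega\sqrt{p(\omega)}\,|\omega\rangle|\phi_\omega\rangle,$$
where the $|\phi_\omega\rangle$ are ancilla states. A *call* applies $U$ or $U^{-1}$, possibly controlled. Oracles are black boxes: a learner must work for every unitary of this form.

**Lemma 3.1 (Kothari and O'Donnell, 2023, Theorem 1.1, with median boosting).** Let $f$ be a known real function whose standard deviation under $p$ is $\sigma$. For an integer $M\ge1$, $O(M\log(2/\delta))$ calls estimate $\mathbb E_pf$ within $\sigma/M$ with probability at least $1-\delta$. The algorithm need not know $\sigma$.

### 3.2 Quantum-Accessible Environments

Before episode $t$, the learner names a policy $\pi^t$ from its classical record. It then receives one of two kinds of access.

- **Local access.** The policy is run classically and the learner observes the trajectory. At each step $h$, it may make up to two calls to a probability oracle for $P_h(\cdot\mid s_h,a_h)$. Our algorithm uses one.
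- **Coherent access.** The learner makes one call to a probability oracle for the law of the whole trajectory under $\pi^t$.

The learner may keep any amount of quantum memory and measure at any time. These models abstract the access used by Quantum UCRL and Quantum UCRL-VTR, respectively. We read the former as passing each call to an estimation routine that is paused between visits.

Neither model lets the learner query a state-action pair of its choice or intervene inside a coherent episode. Either ability would let it explore with a policy other than the one it named, and we claim no lower bounds for such learners.

### 3.3 Quantum Exploration with Few Deployments

A *switch* is an index $t$ with $\pi^{t+1}\ne\pi^t$. The number of *deployments* $B$ is one plus the number of switches.

Fix a sufficiently large absolute constant $C_0$. An integer $R$ is *admissible* if
$$(nH\log T)^{C_0}\le R\le T^{1/C_0},$$
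where $n=SA$ for tabular MDPs and $n=d$ for linear mixture MDPs. A learner *has regret $R$* if its expected regret is at most $R$ on every MDP of the given size.

Our lower bounds concern $\mathbb E B$ on the worst MDP. Our upper bounds on $B$ hold on every run.

## 4 Warmup: Results for Tabular MDPs

This section treats local access. The algorithm is a form of policy elimination, following Qiao et al. (2022). It has integer parameters $\rho\ge2$ and $k\ge1$, and splits the horizon into consecutive blocks of $k$ steps, the last possibly shorter.

**Lower kernels.** We subtract confidence radii from the estimates to obtain substochastic kernels $P_h^-\le P_h$. Any state that looks reachable under $P^-$ is at least as reachable under $P$. This keeps errors from compounding across blocks.

**Exploration design.** Let $\Pi$ be the set of surviving policies, and consider a block starting at step $h_0$. For each path $\gamma=(s_{h_0},a_{h_0},\dots,s_h,a_h)$ inside the block, define
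$$w_\gamma(\pi)=\Pr\nolimits_{\pi,P^-}(s_{h_0})\cdot\mathbf 1\{\pi\text{ chooses the actions of }\gamma\}.$$
Choose $\pi_\gamma\in\Pi$ maximizing $w_\gamma$. Let $\mu$ be the uniform mixture of these $N\le2(SA)^k$ policies.

**Algorithm 1.** Start with $\Pi$ equal to all deterministic Markov policies. In rounds $j=1,2,\dots$, until $T$ episodes have passed:

1. For each block in increasing order, deploy $\mu$ for $\rho^j$ episodes and recompute $P^-$ on that block.
2. Compute the value $V_-^\pi$ under $P^-$ of every $\pi\in\Pi$.
3. Discard the policies with $V_-^\pi<\max_{\pi'\in\Pi}V_-^{\pi'}-H\eta_j$, where $\eta_j$ is defined in (2) below.

**Theorem 4.1.** With local access, Algorithm 1 makes at most $\lceil\log T/\log\rho\rceil\lceil H/k\rceil$ deployments. Its expected regret is
$$O\big(\rho\,(SA)^kS^3AH^3\log^2(SAHT)\big).$$
Hence every admissible regret $R$ is achievable with $O(L(1+D(SA)))$ deployments.

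*Proof.* See Appendix B.1. ∎

Algorithm 1 explores the whole horizon again in every round. The next theorem shows that this repetition is unavoidable.

**Theorem 4.2.** Let $S\ge\log T$ and let $R$ be admissible. Every learner with local access and regret $R$ has $\mathbb EB=\Omega(L(1+D(A)))$ on some tabular MDP.

*Proof.* See Appendix B.2. ∎

For a constant number of deployments we also obtain the exact exponent.

**Corollary 4.3.** Fix $b\ge1$, $S\ge b+3$, $A$ and $H$. With local access and at most $b$ deployments on every run, the minimax expected regret is $T^{1/b+o(1)}$.

The proof is in Appendix B.3. Thus one switch matches the best classical exponent, and two switches beat it.

## 5 Results for Linear Mixture MDPs

We begin with deterministic policies, such as the greedy policies of Quantum UCRL-VTR.

**Theorem 5.1.** Let $R$ be admissible. Under either kind of access, every learner that has regret $R$ and deploys only deterministic policies has $\mathbb EB=\Omega(dHL)$ on some linear mixture MDP.

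*Proof.* See Appendix C.1. ∎

We now show how randomized policies and coherent access get below this bound.

**Confidence sets.** After removing redundant coordinates, $\theta\mapsto P_\theta$ is injective. The parameters that define valid kernels then form a compact convex set. For each step we maintain a compact convex set $\Theta_h$, which starts as this set and only shrinks. Define, entrywise,
$$P_h^-=\min_{\theta\in\Theta_h}P_\theta,\qquad P_h^+=\max_{\theta\in\Theta_h}P_\theta,\qquad\Delta_h=P_h^+-P_h^-.$$
A transition $(h,s,a,s')$ is *resolved* if $P_h^+\le(1+1/H)P_h^-$ there. A resolved transition stays resolved.

**Probes.** A *probe of depth $k$ and length $t$* is one deployment of $t$ episodes. It targets a set of steps, and each targeted step $h$ has a starting step $h_0$ with $0\le h-h_0<k$.

Let $\omega_h^\pi$ be the subprobability law of $(s_h,a_h)$ under $\pi$ when steps before $h_0$ use the current $P^-$ and later steps use the true $P$. The probe deploys a mixture of surviving policies and replaces each targeted $\Theta_h$ by a subset $\Theta_h'$, with widths $\Delta'_h$. With high probability, for every surviving $\pi$,
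$$\mathbb E_{\omega_h^\pi}\sum_{s'}\frac{(\Delta_h')^2}{P_h^+}\le\varepsilon^2,\qquad\mathbb E_{\omega_h^\pi}\sum_{s'}\Delta_h'\le\varepsilon,\qquad\varepsilon=\frac{\kappa\,d^{k/2}}t.\tag{1}$$
Here $\kappa=(dH\log T)^{O(1)}$, and terms with $P_h^+=0$ are omitted. Appendix C.3 constructs the probe.

**Sweeps.** A *sweep* splits the horizon into blocks of $k$ steps and probes each block twice, in increasing order of blocks. The starting step $h_0$ is the first step of the block. Sweeps occur in rounds $j_0=1$ and $j_{i+1}=\lfloor5j_i/4\rfloor+1$.

**Algorithm 2.** Start with $\Pi$ equal to all deterministic Markov policies. In rounds $j=1,2,\dots$, until $T$ episodes have passed, use probes of length $\rho^{j+2}$ as follows:

1. If $j$ is a sweep round, perform a sweep with $k=\lceil j\log\rho/(3\log d)\rceil$.
2. Perform one probe of depth 1 that targets all steps.
3. Choose any $\hat\theta_h\in\Theta_h$ for each $h$, and compute the values $\hat V^\pi$ in this model.
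4. Discard the policies with $\hat V^\pi<\max_{\pi'\in\Pi}\hat V^{\pi'}-2\rho^{-j}$.

**Theorem 5.2.** There is $\rho_0=(dH\log T)^{O(1)}$ such that, for every integer $\rho\ge\rho_0$, Algorithm 2 with coherent access makes at most
$$B_0=3\Big\lceil\frac{\log T}{\log\rho}\Big\rceil+\frac{30H\log d}{\log\rho}$$
deployments and has expected regret at most $4H\rho^3B_0+1$. Hence every admissible regret $R$ is achievable with $O(L+D(d))$ deployments. For tabular MDPs, $O(L+D(SA))$ deployments suffice.

*Proof sketch.* After a sweep, surviving policies meet an unresolved transition with probability $O(H^{5/2}\varepsilon^{3/2})$. On all other trajectories, $P^-$ is accurate up to a factor $e$. One probe per round therefore suffices until the next sweep. The full proof is in Appendices C.2–C.4. ∎

**Theorem 5.3.** Let $R$ be admissible, and consider learners with coherent access and regret $R$.

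- For linear mixture MDPs with $d\ge\log T$, some instance has $\mathbb EB=\Omega(L+D(d))$.
- For tabular MDPs with $S\ge\log T$, some instance has $\mathbb EB=\Omega(L+D(A))$.

*Proof.* See Appendix C.5. ∎

**Corollary 5.4.** Let $S=A=H^2$ and $T=H^H$, with $H$ large. With coherent access, $O(H)$ deployments suffice for regret $H^{O(1)}$. With local access, every learner making $O(H)$ deployments has worst-case expected regret $H^{\Omega(\sqrt H)}$.

*Proof.* The first claim is Theorem 5.2 with $R=H^{O(1)}$. For the second, $R=\lceil H^{c\sqrt H}\rceil$ is admissible for each fixed $c>0$ and large $H$. Theorem 4.2 then requires $\Omega(H/c^2)$ deployments, which exceeds the budget when $c$ is small. ∎

## 6 Related Works

**Quantum bandits and RL.** Wan et al. (2023) obtained logarithmic regret for bandits. Zhong et al. (2023) and Ganguly et al. (2023) did so for MDPs. Ambainis et al. (2025) allow generative phases that incur no regret, which lies outside our models.

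Liu et al. (2026a,b) and Hu et al. (2026) prove regret lower bounds for quantum bandits with unrestricted updates. We know of no earlier lower bound on the number of policy updates of a quantum learner.

**Classical learning with few updates.** Bandits with $b$ batches have regret exponent $1/(2-2^{1-b})$ (Perchet et al., 2016; Gao et al., 2019). Qiao et al. (2022) reach $\tilde O(\sqrt T)$ regret with $O(SAH\log\log T)$ switches. We borrow their use of policy elimination with a truncated model.

The closest work is Zhang et al. (2022), who prove that $O(H+\log\log T)$ batches suffice and $\Omega(H/\log_AT+\log\log T)$ are necessary. The use of locks against batched learners comes from this line of work, as does the use of a multiplicatively accurate model to design later batches. Huang et al. (2022) found a gap of roughly $dH$ versus $H$ deployments between deterministic and randomized policies, for finding a near-optimal policy in linear MDPs.

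What changes in the quantum setting is that rare regions matter at every scale. Our stacked locks and our sweeps determine the cost of this.

**Lower bound techniques.** We use the hybrid argument of Bennett et al. (1997). Appendix C.5 reveals a secret in stages, in the manner of Garg et al. (2021).

## 7 Conclusion

In the parameter ranges above, the costs of precision and of depth multiply under local access and add under coherent access. Two questions remain.

**Efficient algorithms.** Our algorithms enumerate policies and lose polynomial factors in the regret. Can $O(H+\log T)$ deployments be combined with efficient computation and near-minimax regret?

**Other parameter ranges.** The tabular bounds do not match when $\log S\gg\log A$. We also have not determined the optimal count when $S$ or $d$ is below $\log T$.

## Appendix A. Tools for the Lower Bounds

Set $Q=R^3$, $J=\lfloor L/3\rfloor$ and $t_j=Q^j$. For $1\le j\le J$, let
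$$I_j=\{t_{j-1}+1,\dots,t_j\},\qquad\epsilon_j=\frac1{140\,t_{j-1}}.$$
Admissibility gives $R\ge\max\{3000,H,n,J\}$ and $L/4\le J\le\log T-3$. A switch is *inside* $I_j$ if both of its episodes lie in $I_j$.

By Markov's inequality, any event on which the regret is at least $10R$ has probability at most $0.1$. Hard instances are padded with unreachable states or zero features as needed.

### A.1 Hybrid Argument

For a distribution $p$, let $|\sqrt p\rangle=\sum_\omega\sqrt{p(\omega)}|\omega\rangle$, and take $|0\rangle$ orthogonal to all outcomes. All hard instances use the oracles
$$W_p=I-vv^\dagger,\qquad v=|0\rangle-|\sqrt p\rangle.$$
This reflection swaps $|0\rangle$ and $|\sqrt p\rangle$. Since $\|v\|=\sqrt2$, we have $\|W_p-W_q\|\le3\|\sqrt p-\sqrt q\|_2$.

Replacing one call to $W_p$ by a call to $W_q$ therefore changes the probability of any event by at most $3\|\sqrt p-\sqrt q\|_2$. Replacing one classical sample changes it by at most $\|\sqrt p-\sqrt q\|_2$.

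**Lemma A.1.** Suppose two MDPs differ at a single triple $(h,s,a)$, where a transition law $(\frac12,\frac12)$ becomes $(\frac12\pm\epsilon,\frac12\mp\epsilon)$ with $\epsilon\le\frac14$. Under either kind of access, exchanging them during $t$ episodes changes the probability of any event by at most $14t\epsilon$.

*Proof.* The two transition laws satisfy $\|\sqrt p-\sqrt q\|_2\le2\epsilon$. So do the two trajectory laws of any policy, since their squared distance is that of the transition laws times the probability of the triple. A coherent episode thus contributes at most $6\epsilon$. A local episode involves at most two calls and one sample at the triple, and contributes at most $14\epsilon$. ∎

### A.2 One Switch per Scale

**Lemma A.2.** Let $S\ge\log T$ in the tabular case, or $d\ge\log T$ in the linear mixture case. Under either kind of access, regret $R$ requires $\mathbb EB\ge0.3J$ on some instance.

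*Proof.* From $s_1$, the MDP moves to one of $J$ contexts uniformly at random. In context $j$, action 1 leads to a good state with probability $\frac12+z_j\epsilon_j$, and every other action does so with probability $\frac12$. Otherwise the next state is bad. Both states are absorbing, and the only reward is 1 for being in the good state at step $H$. The signs $z_j$ are independent and uniform. This MDP has $J+3$ states and is a linear mixture of dimension $J+1$.

Let $x_j$ be the probability that the first policy of $I_j$ plays action 1 in context $j$. Let $E_j$ be the event $z_j(x_j-\frac12)\le0$.

If context $j$ were unbiased, $x_j$ would be independent of $z_j$, and $E_j$ would have probability at least $\frac12$. Since $x_j$ is determined after $t_{j-1}$ episodes, Lemma A.1 gives $\Pr(E_j)\ge0.4$.

If $E_j$ holds and no switch occurs inside $I_j$, the regret is at least
$$\frac{|I_j|\,\epsilon_j}{2J}=\frac{Q-1}{280J}\ge10R.$$
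So a switch occurs inside $I_j$ with probability at least $0.3$. Sum over $j$. ∎

### A.3 Combination Locks

A *lock* is a state with a key of $H-2$ independent uniform actions, one for each of the steps $2,\dots,H-1$. Playing the current key symbol keeps the agent in the lock. Any other action leads to an absorbing dead state. The only reward is 1 for being in a lock at step $H$.

In the lock arguments we set
$$k=\Big\lceil\frac{10\log R}{\log A}\Big\rceil,\qquad m=\Big\lfloor\frac{H-2}k\Big\rfloor.$$
Then $A^{-k}\le R^{-10}$, $m\le R$, and $m+1\ge\max\{1,D(A)/33\}$.

**Fact A.3.** Fix a policy and the first $(i-1)k$ key symbols. Averaged over the next $k$ symbols, the probability that an episode entering the lock gets the first $ik$ symbols right is at most $A^{-k}$.

Indeed, these probabilities sum to at most 1 over the $A^k$ choices of the next symbols.

## Appendix B. Proofs for Tabular MDPs

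### B.1 Proof of Theorem 4.1

Let $\iota=\log(SAHT)$, and let $C$ denote sufficiently large absolute constants.

**Estimation.** Consider a deployment of $\mu$ for $t$ episodes. For each triple $(h,s,a)$ in the block, apply Lemma 3.1 to the $S$ indicators of next states, with total call budgets $1,2,4,\dots$ in turn. Each visit supplies one call.

After $v\ge1$ visits, the last completed budget is at least $v/4$. Its estimates $\hat P_h$ have entrywise error at most $CS\iota/v$. Set $P_h^-=\max\{0,\hat P_h-CS\iota/v\}$, and set $P_h^-=0$ if $v=0$. Then $P_h^-\le P_h$, and the lost mass satisfies
$$\ell_h(s,a):=1-\sum_{s'}P_h^-(s'\mid s,a)\le\min\{1,2CS^2\iota/v\}.$$

Let $p$ be the probability that $\mu$ visits the triple. A Chernoff bound gives $v\ge tp/2$ whenever $tp\ge C\iota$. In all cases, $p\,\ell_h(s,a)=O(S^2\iota/t)$.

By a union bound, these statements hold throughout the run with probability at least $1-1/(HT)$. Failure contributes at most 1 to the expected regret, so assume they hold.

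**Coverage.** Let $P(\gamma)$ be the product of the transition probabilities along $\gamma$. For $\pi\in\Pi$, summing over paths that end at $(h,s,a)$ gives
$$\Pr\nolimits_{\pi,P^-}(s_h=s,a_h=a)\le\sum_\gamma w_\gamma(\pi_\gamma)P(\gamma)\le\sum_\gamma\Pr\nolimits_{\pi_\gamma,P}(\gamma)\le Np.$$
Multiply by $\ell_h(s,a)$ and sum over triples. In round $j$, the total mass lost by $\pi$ under $P^-$ is at most
$$\eta_j:=C(SA)^kS^3AH\iota\,\rho^{-j}.\tag{2}$$
Hence $V_-^\pi\le V^\pi\le V_-^\pi+H\eta_j$.

**Regret.** It follows that an optimal policy always survives, and that all survivors of round $j$ are $2H\eta_j$-optimal. Round 1 costs at most $H^2\rho$. Round $j\ge2$ costs at most $2H^2\rho^j\eta_{j-1}$. There are at most $\lceil\log T/\log\rho\rceil$ rounds, which gives both bounds.

For admissible $R$, take $\rho=\lceil R^{1/3}\rceil$ and $k=\lfloor\log R/(3\log(SA))\rfloor$. ∎

### B.2 Proof of Theorem 4.2

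Use $J$ locks with independent keys. From $s_1$, every action leads to lock $j$ with probability $p_j=1/(10t_{j-1})$, and to the dead state with the remaining probability.

Let $F$ count the episodes that enter a lock and miss the reward. Then $\mathbb EF=\mathbb E\,\mathrm{Regret}(T)\le R$.

Fix $j$. Each of the following events has probability at least $0.9$.

- (a) Lock $j$ is not entered before $I_j$. This follows from a union bound.
- (b) Lock $j$ is entered at least $10R$ times during $I_j$. This follows from Chebyshev's inequality, since the count is binomial with mean $(Q-1)/10$.

Number the deployments that meet $I_j$ as $1,2,\dots$. For $i\le m$, let $G_i$ be the event that some episode in $I_j$ of deployment $i$ enters lock $j$ and gets its first $ik$ symbols right.

Suppose (a) holds and none of $G_1,\dots,G_{i-1}$ occurs. When policy $i$ is named, the learner has visited only the first $(i-1)k$ positions of this lock. Its samples and its local oracle calls depend on no later symbol, so the later symbols are still uniform.

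Deployment $i$ has at most $t_j$ episodes in $I_j$. Its length may be adaptive, so sample $t_j$ episodes of its policy in advance and take a union bound over them. By Fact A.3,
$$\Pr\big((\mathrm a)\text{ holds and }G_i\text{ is the first of these events to occur}\big)\le t_jp_jA^{-k}\le R^{-7}.$$
The sum over $i\le m$ is below $0.1$.

Now suppose that (a) and (b) hold, no $G_i$ occurs, and at most $m$ deployments meet $I_j$. Then every entry into lock $j$ during $I_j$ fails, so $F\ge10R$. This has probability at most $0.1$.

Therefore, with probability at least $0.6$, there are at least $m$ switches inside $I_j$. Summing over $j$ gives $\mathbb EB\ge0.6mJ$ for some choice of keys. Together with Lemma A.2, the worst case is $\Omega(J(m+1))=\Omega(L(1+D(A)))$. ∎

### B.3 Proof of Corollary 4.3

For the upper bound, apply Theorem 4.1 with $k=H$ and $\rho=\lceil T^{1/b}\rceil$.

For the lower bound, use the instance of Lemma A.2 with $b$ contexts and the parameters
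$$t_0=0,\qquad t_j=\lfloor T^{j/b}\rfloor,\qquad\epsilon_j=\frac{\eta}{\max\{1,t_{j-1}\}},\qquad\eta=\frac{2^{-b}}{84}.$$
Compare with the MDP in which context $j$ is unbiased. Two applications of Lemma A.1 give
$$\Pr(E_1\cap\dots\cap E_j)\ge\tfrac12\Pr(E_1\cap\dots\cap E_{j-1})-21\eta.$$
So all $b$ events hold with probability at least $2^{-b}-42\eta=2^{-b-1}$.

There are at most $b-1$ switches, so some $I_j$ has none inside it. When all the events hold, that interval costs at least $|I_j|\epsilon_j/(2b)=\Omega_b(T^{1/b})$. ∎

## Appendix C. Proofs for Linear Mixture MDPs

### C.1 Proof of Theorem 5.1

The states are $s_1$ and two absorbing states, good and bad. At $s_1$, action 0 stays put. At step $h<H$, action $a\in\{1,\dots,d-1\}$ leads to the good state with probability $\frac12+\theta_{h,a}$, and to the bad state otherwise. The only reward is 1 for being in the good state at step $H$.

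With one constant coordinate, this is a linear mixture of dimension $d$. Call the $K=(d-1)(H-1)\ge2$ pairs $(h,a)$ *arms*. A deterministic policy selects at most one arm.

Let the null instance have all $\theta_{h,a}=0$. Fix an arm and an interval $I_j$, and let the alternative instance raise this arm by $\epsilon_j$. Let $E$ be the event that the arm is never selected during $I_j$.

Under the alternative, $E$ implies regret at least $(Q-1)/140\ge10R$, so it has probability at most $0.1$. Policies that avoid the arm give identical access in the two instances. Only the first $t_{j-1}$ episodes can therefore make the probabilities of $E$ differ. By Lemma A.1, $E$ has probability at most $0.2$ under the null.

Under the null, the expected number of distinct arms selected in $I_j$ is thus at least $0.8K$. Hence $\mathbb EB\ge J(0.8K-1)=\Omega(dHL)$. ∎

### C.2 Uniform Mean Estimation

**Lemma C.1.** Let $\mathcal F$ be a $\nu$-dimensional space of real functions on the outcomes of a probability oracle. With $t$ calls, one can compute a linear functional $\hat{\mathbb E}$ such that, with probability at least $1-\delta$,
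$$|\hat{\mathbb E}f-\mathbb Ef|\le\varepsilon_0\sqrt{\mathbb Ef^2}+\varepsilon_0^2\|f\|_\infty\quad\text{for all }f\in\mathcal F,$$
where $\varepsilon_0=O(\nu^4\log^2(2\nu t/\delta)/t)$.

*Proof.* Apply Lemma 2.1 to the unit ball of $\|\cdot\|_\infty$. This gives a basis $b=(b_1,\dots,b_\nu)$ with $\|b_i\|_\infty\le1$, in which $f=c^\top b$ has $|c_i|\le\|f\|_\infty$. Let $\Sigma=\mathbb E\,bb^\top$. For an integer $M$, put $\lambda=64\nu^3/M^2$.

We maintain a known matrix $\Gamma\succeq\Sigma+\lambda I$, starting from $(\nu+\lambda)I$. The vector $y=\Gamma^{-1/2}b$ has $\mathbb Ey_i^2\le1$ and $y_i^2\le\nu/\lambda$. So Lemma 3.1 estimates each $\mathbb E\,y_iy_j$ within $\sqrt{\nu/\lambda}/M=1/(8\nu)$. This yields a symmetric $\hat\Sigma$ with $-\Gamma/8\preceq\hat\Sigma-\Sigma\preceq\Gamma/8$.

The update $\Gamma'=\hat\Sigma+\lambda I+\Gamma/8$ satisfies
$$\Sigma+\lambda I\preceq\Gamma'\preceq\Sigma+\lambda I+\Gamma/4.$$
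After $O(\log 2M)$ updates, $\Gamma\preceq2(\Sigma+\lambda I)$.

Finally, estimate each $\mathbb Ey_i$ within $1/M$, and call the resulting vector $\hat y$. Set $\hat{\mathbb E}(c^\top b)=c^\top\Gamma^{1/2}\hat y$. The error is at most
$$\frac{\sqrt\nu}M\sqrt{c^\top\Gamma c}\le\frac{\sqrt{2\nu}}M\Big(\sqrt{\mathbb Ef^2}+\frac{8\nu^2}M\|f\|_\infty\Big).$$
So $\varepsilon_0=4\nu^2/M$ works. The procedure uses $O(\nu^2M\log^2(2\nu M/\delta))$ calls, and we take the largest $M$ that fits. If even $M=1$ does not fit, take $\hat{\mathbb E}=0$ and $\varepsilon_0=1$. ∎

### C.3 Construction of a Probe

**Lemma C.2.** Suppose $\theta_h^*\in\Theta_h$ for all $h$, and let $t\le T$. A probe can be implemented so that, with probability at least $1-1/(HT^2)$, every new set $\Theta_h'$ is compact and convex, contains $\theta_h^*$, and satisfies (1).

*Proof.* Fix a targeted step $h$, and drop it from the notation. Define
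$$G(s,a)=\sum_{s'}\frac{\psi(s,a,s')\psi(s,a,s')^\top}{P^+(s'\mid s,a)},\qquad g_x=x^\top Gx=\sum_{s'}\frac{P_x^2}{P^+}.$$

**Design.** View $\mathbb E_{\omega^\pi}g_x$ as a polynomial in $x$ and in the unknown parameters of steps $h_0,\dots,h-1$. Its coefficients are known. It is quadratic in $x$ and linear in each of at most $k-1$ parameter vectors, so it lies in a space of dimension at most $d^{k+1}$.

Choose policies $\pi_i\in\Pi$ whose polynomials form a barycentric spanner. At the true parameters all these polynomials are nonnegative. Using $P^-\le P$, we get
$$\mathbb E_{\omega^\pi}g_x\le\sum_i\mathbb E_{\omega^{\pi_i}}g_x\le\sum_i\mathbb E_{\pi_i}g_x.$$
Deploy the uniform mixture $\mu$ of the policies chosen for all targeted steps. Then
$$\mathbb E_{\omega^\pi}g_x\le Hd^{k+1}\,\mathbb E_\mu g_x\qquad\text{for all }\pi\in\Pi,\ x\in\mathbb R^d.\tag{3}$$

**Estimation.** Let $\xi=\psi(s_h,a_h,s_{h+1})/P^+(s_{h+1}\mid s_h,a_h)$, with $\xi=0$ where $P^+=0$. Divide the $t$ calls evenly among the targeted steps. Apply Lemma C.1, with $\delta=(HT)^{-2}$, to the span of the entries of $\xi$ and $G$. This gives $\varepsilon_0=(dH\log T)^{O(1)}/t$.

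For $x\in\Theta-\Theta$ and $\theta\in\Theta$, let
$$f_{x,\theta}=x^\top\xi-x^\top G\theta,\qquad v=\mathbb E_\mu g_x.$$
We have $|x^\top\xi|\le1$ and $0\le g_x\le\sum_{s'}|P_x|\le2$.

If the next state is drawn from $P_\theta$, then $x^\top\xi$ has conditional mean $x^\top G\theta$. Its conditional second moment is at most $g_x$, because $P_\theta\le P^+$. Applying this to both $\theta$ and $\theta^*$ gives
$$\mathbb E_\mu f_{x,\theta}=\mathbb E_\mu[x^\top G(\theta^*-\theta)],\qquad\mathbb E_\mu f_{x,\theta}^2\le4v,\qquad|f_{x,\theta}|\le2.$$
Also $\mathbb E_\mu g_x^2\le2v$. Lemma C.1 and the AM–GM inequality now give
$$|\hat{\mathbb E}g_x-v|\le\frac v8+6\varepsilon_0^2,\qquad|\hat{\mathbb E}f_{x,\theta}-\mathbb E_\mu f_{x,\theta}|\le\frac v8+10\varepsilon_0^2.\tag{4}$$

Define
$$\Theta'=\Big\{\theta\in\Theta:\ \hat{\mathbb E}f_{x,\theta}\le\tfrac12\hat{\mathbb E}g_x+13\varepsilon_0^2\ \text{ for all }x\in\Theta-\Theta\Big\}.$$
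The constraints are affine in $\theta$, so $\Theta'$ is compact and convex. By (4), it contains $\theta^*$.

For $\theta\in\Theta'$, take $x=\theta^*-\theta$, so that $\mathbb E_\mu f_{x,\theta}=v$. Then (4) gives $\frac78v-10\varepsilon_0^2\le\frac9{16}v+16\varepsilon_0^2$, and so $v\le84\varepsilon_0^2$. By the triangle inequality,
$$\mathbb E_\mu g_x\le336\,\varepsilon_0^2\qquad\text{for all }x\in\Theta'-\Theta'.\tag{5}$$

**Widths.** Let $x_1,\dots,x_d$ be a barycentric spanner of $\Theta'-\Theta'$. Then $\Delta'\le\sum_i|P_{x_i}|$, so
$$\sum_{s'}\frac{(\Delta')^2}{P^+}\le d\sum_ig_{x_i}.$$
By (3) and (5), the $\omega^\pi$-expectation of the left side is at most $336Hd^{k+3}\varepsilon_0^2$.

A spanner $\theta_1,\dots,\theta_d$ of $\Theta$ gives $P^+\le\sum_iP_{\theta_i}$, so $\sum_{s'}P^+\le d$. By Cauchy–Schwarz,
$$\mathbb E_{\omega^\pi}\sum_{s'}\Delta'\le\big(336Hd^{k+4}\big)^{1/2}\varepsilon_0.$$
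Both inequalities in (1) follow. ∎

### C.4 Proof of Theorem 5.2

Assume that all probes succeed. Failure has probability at most $1/(HT)$ and adds at most 1 to the expected regret. If a failure makes some computation undefined, the learner keeps its current policy to the end.

**Lemma C.3.** Suppose the probes of a sweep satisfy (1) with error $\varepsilon$. From then on, every surviving policy meets an unresolved transition with probability at most $u=8H^{5/2}\varepsilon^{3/2}$.

*Proof.* Fix a step $h$. Use one prime for quantities after the first probe of its block, and two primes for those after the second. Both probes have the same measure $\omega_h^\pi$, since they do not change earlier blocks.

Given $(s,a)$, let $\mathcal U$ be the set of next states that are unresolved after the second probe. They were also unresolved after the first. An unresolved transition satisfies $P^+\le(H+1)\Delta$, so
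$$\sum_{\mathcal U}P\le(H+1)\sum_{\mathcal U}\Delta''\le(H+1)\Big(\sum_{s'}\frac{(\Delta'')^2}{(P^+)'}\Big)^{1/2}\Big((H+1)\sum_{s'}\Delta'\Big)^{1/2}.$$
Apply the first inequality of (1) to the second probe, and the second inequality to the first probe. Cauchy–Schwarz gives
$$\mathbb E_{\omega_h^\pi}\sum_{\mathcal U}P\le(H+1)^{3/2}\varepsilon^{3/2}.$$

Restricted to trajectories whose earlier transitions are all resolved, the true law of $(s_h,a_h)$ is at most $(1+1/H)^H\omega_h^\pi\le e\,\omega_h^\pi$. Summing over the step of the first unresolved transition gives probability at most $eH(H+1)^{3/2}\varepsilon^{3/2}\le u$. Later updates only shrink $\Pi$ and the set of unresolved transitions. ∎

Take $\rho_0=\max\{\kappa\sqrt d,\,20H^5,\,d\}$.

**Accuracy.** A sweep in round $i$ has $d^{k/2}\le\sqrt d\,\rho^{i/6}$, and hence $\varepsilon\le\rho^{-5i/6-1}$. It serves the rounds $i\le j\le5i/4$. In each such round, Lemma C.3 gives
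$$u\le8H^{5/2}\rho^{-j-3/2}.$$

The depth-1 probe of round $j$ has $\varepsilon\le\rho^{-j-1}$, and its measure $\omega_h^\pi$ uses $P^-$ at all earlier steps. Outside an event of probability $u$, the true law of $(s_h,a_h)$ is at most $e\,\omega_h^\pi$. Moreover,
$$\|P_{\hat\theta_h}(\cdot\mid s,a)-P_h(\cdot\mid s,a)\|_1\le\min\Big\{2,\sum_{s'}\Delta_h'\Big\}.$$
The identity $\hat V^\pi-V^\pi=\sum_h\mathbb E_\pi[(P_{\hat\theta_h}-P_h)\hat V_{h+1}^\pi]$ therefore yields
$$|\hat V^\pi-V^\pi|\le H^2\big(e\rho^{-j-1}+2u\big)\le\rho^{-j}\qquad\text{for all }\pi\in\Pi.$$

**Regret.** An optimal policy thus always survives, and the survivors of round $j$ are $4\rho^{-j}$-optimal. Each deployment costs at most $H\rho^3$ in round 1, and at most $4\rho^3$ in later rounds.

**Number of deployments.** There are at most $J'=\lceil\log T/\log\rho\rceil$ rounds. A sweep in round $j$ has at most $2+6H\log d/(j\log\rho)$ probes. Since $j_i\ge(5/4)^i$, we have $\sum_i1/j_i\le5$. The total is at most
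$$3J'+\frac{30H\log d}{\log\rho}=B_0.$$
For admissible $R$, take $\rho=\lfloor R^{1/4}\rfloor$. For tabular MDPs, take $d=S^2A$. ∎

### C.5 Proof of Theorem 5.3

By Lemma A.2, it remains to prove the term involving $D$. Use a single lock, entered with probability 1. This is a linear mixture of dimension $A$, with one base kernel for each possible key symbol. In the linear mixture case we take $A=d$.

Halt the run after $20R$ episodes, or when an $(m+1)$-st deployment is named. Compare the real run with an *ideal* run, in which deployment $i$ receives the oracle of the MDP whose key symbols after position $ik$ are replaced by a fixed symbol.

Let $q_i$ be the probability that policy $i$ gets the first $ik$ symbols right, with $q_i=0$ if that policy is never named. In the ideal run, policy $i$ is chosen without any dependence on symbols after position $(i-1)k$. Fact A.3 gives
$$\mathbb E_{\mathrm{ideal}}\,q_i\le R^{-10}.$$

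The real and ideal trajectory laws of policy $i$ agree except on a set that has mass $q_i$ under each. Their oracles therefore differ by at most $3\sqrt{2q_i}$ in operator norm.

Interpolate through runs whose first episodes are ideal and whose remaining episodes are real. Two neighbouring runs are both ideal up to the episode in which they differ. Their joint laws of key and record thus differ in total variation by at most
$$\sum_{i\le m}\mathbb E_{\mathrm{ideal}}\,3\sqrt{2q_i}\le5mR^{-5}.$$
Over $20R$ episodes, the total is at most $100R^{-3}$.

In the ideal run, all $q_i<\frac12$ except with probability $2mR^{-10}$. So in the real run, all $q_i<\frac12$ with probability at least $0.9$.

Policy $i$ has value at most $q_i$, whereas $V^*=1$. If all $q_i<\frac12$ and $B\le m$, the regret is at least $10R$. Hence $\Pr(B\le m)\le0.2$, and for some key
$$\mathbb EB\ge0.8(m+1)=\Omega(D(A)).\qquad∎$$
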